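# Learning by Confusion Can Beat the Fisher Maximum Exponentially at a First-Order Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peak of the learning-by-confusion (LBC) accuracy curve has been identified with a Fisher-information maximum, and is expected to share its finite-size law and its dependence on the sampling grid. We determine how far this holds for the Bayes-optimal classifier at first-order transitions on periodic lattices. When two phases coexist, the peak sits at the grid-independent point where they have equal weight, up to an error controlled by the histogram weight between them. For a two-dimensional spin-1 model, along its whole first-order line and on grids uniform in $T$, $\ln T$, or $\beta$, we prove that the Fisher maximum misses the transition by an explicit positive multiple of $L^{-4}$, while the confusion peak misses it by at most $e^{-cL}$. The exponential order is optimal, since the three confusion peaks are at least $e^{-CL}$ apart. At two-phase coexistence the class-balanced variant of LBC has an extra shift of order $L^{-d}$ unless the transition bisects the data. At a low-temperature Blume–Capel triple point the comparison reverses: on a uniform field grid the Fisher maximum is exact, and the confusion peak lies 34% of a peak width away.

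---

*Introduction.—* A finite system rounds a phase transition, and different ways of reading off the transition point have different biases [1]. At a first-order transition on a torus of $L^d$ sites, the maximum of a response function is generically shifted by order $L^{-d}$, or by order $L^{-2d}$ if the two phases are equally degenerate [2]. Estimators built from the weights of the phases can have exponentially small bias [3].

Learning by confusion (LBC) [4] is an estimator that needs no prior knowledge of the phases. One cuts a parameter sweep at a trial point, asks a classifier from which side each configuration came, and reports the interior cut with the highest accuracy.

Earlier work gave the Bayes-optimal classifier [5] and bounded a local version of its accuracy by the Fisher information [6]. Issa and Scalettar [7] found an exact balance condition for the global peak. They argued that the peak inherits the finite-size law and the grid dependence of the Fisher maximum. In simulations that included a first-order sweep, the two differed by at most 2.62% of the peak width. They also asked whether the class-balanced variant [8] behaves in the same way. The peak is known to fall at equal phase weights in two symmetric toy models of coexistence [7,9]. Symmetry, however, prevents these models from distinguishing the equal-weight point from the Fisher maximum.

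In this Letter we separate the two points and prove that LBC follows the equal-weight point. We give a nearest-neighbor model in which the confusion shift is exponentially small and the Fisher shift is a power law, together with a matching lower bound. We then answer the question about the balanced variant at two-phase coexistence, and give an example where the Fisher maximum is the better estimator. The $L^{-2d}$ law and the accuracy of equal-weight estimators go back to Refs. [2,3]. The new results are those on the confusion peaks. All proofs are in the Supplemental Material.

*Setup.—* Finitely valued spins $S$ on a torus of $N=L^d$ sites, $d\ge2$, have the distribution

$$p(S|\lambda)=\exp[U(S)+\lambda q(S)-\psi(\lambda)],\tag{1}$$

where $U$ and $q$ are translation-invariant sums of bounded finite-range terms. A thermal sweep has $\lambda=\beta$ and $q=-H$. The statistic $q$ is sufficient, and we put $y=q/N$.

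We say that $k$ phases *coexist* at an interior point $\lambda_c$ of a fixed sweep $[\lambda_-,\lambda_+]$ if two conditions hold.

1. The limit $\varphi=\lim\psi/N$ is differentiable on the sweep except at $\lambda_c$.
2. Under $\mathbb P_c\equiv\mathbb P_{\lambda_c}$, the law of $y$ tends to $\sum_{j=1}^k w_j\delta_{a_j}$, with all $w_j>0$ and $\varphi'(\lambda_c^-)=a_1<\dots<a_k=\varphi'(\lambda_c^+)$.

For $k=2$ we write $a=a_2-a_1$ and $\bar a=(a_1+a_2)/2$.

A grid uniform in a coordinate $x$ has density $\rho(\lambda)=|dx/d\lambda|$, assumed positive, $C^2$, and independent of $L$. Let $\kappa=\rho'(\lambda_c)/\rho(\lambda_c)$. The grids uniform in $\beta$, $\ln T$, and $T$ have $\kappa=-nT_c$ with $n=0,1,2$. The Fisher information is $F_x=\psi''/\rho^2$, and $\lambda_F$ is any maximizer of it.

A trial point $\lambda'$ defines the mixtures

$$A(q)=\int_{\lambda_-}^{\lambda'}p(q|\lambda)\rho\,d\lambda,\qquad B(q)=\int_{\lambda'}^{\lambda_+}p(q|\lambda)\rho\,d\lambda,\tag{2}$$

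with total masses $|A|$ and $|B|$. We consider the Bayes errors

$$E_u=\sum_q\min[(1-u)A,\,uB],\qquad E_{\rm bal}=\frac12\sum_q\min\Big[\frac A{|A|},\frac B{|B|}\Big].\tag{3}$$

The parameter $u\in(0,1)$ sets the relative cost of the two kinds of mistake. Standard LBC has $u=1/2$, which is meant unless stated otherwise.

The confusion peak $\lambda_P$ is any minimizer of $E_u$ on a fixed closed interval $I\subset(\lambda_-,\lambda_+)$ with $\lambda_c$ in its interior. This excludes the trivial outer maxima of the accuracy. The balanced peak $\lambda_{\rm bal}$ minimizes $E_{\rm bal}$ over the whole sweep.

All statements are for large $L$. The constants $c,C>0$ may depend on the model, sweep, grids, and $u$, but not on $L$. The symbol $\asymp$ means equality up to such constants.

*Models.—* Our main example is Griffiths' spin-1 model [10] on the square lattice,

$$H=-J\sum_{\langle{\bf rr'}\rangle}\sigma_{\bf r}\sigma_{\bf r'}+D\sum_{\bf r}\sigma_{\bf r},\qquad \sigma_{\bf r}=2S_{\bf r}^2-1,\quad S_{\bf r}=0,\pm1,\tag{4}$$

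with $J,D>0$. It has a first-order transition at $T_c=2D/\ln2$ whenever $K=J/T_c$ exceeds $K_c=\frac12\ln(1+\sqrt2)$. We write $m=(1-\sinh^{-4}2K)^{1/8}$ for the Ising spontaneous magnetization [11]. We also treat field sweeps of the Ising and Blume–Capel models, and the general low-temperature Pirogov–Sinai class of Ref. [12].

*The equal-weight point behind the confusion peak.—* Suppose that two phases coexist, and fix $u$. Define $\lambda_W$ by

$$\mathbb P_{\lambda_W}(y>\bar a)=u.\tag{5}$$

This point does not depend on the grid, and for $u=1/2$ it is the equal-weight point. Our first result is that there is a closed interval $V\subset(a_1,a_2)$ such that, on every grid,

$$|\lambda_P-\lambda_W|\le\frac CN\,\mathbb P_c(y\in V).\tag{6}$$

The Fisher maximum behaves differently. Marking a second grid by a tilde,

$$\lambda_F-\tilde\lambda_F=-\frac{4(\kappa-\tilde\kappa)+o(1)}{a^2N^2}.\tag{7}$$

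The reason for the contrast is that a change of grid tilts the whole Fisher curve. For the classifier it only moves the decision boundary within the valley of the histogram, where there are almost no samples.

The valley is never empty, and this limits the accuracy of LBC. Let $\gamma$ be the largest change of $q$ caused by changing one spin. If $|\kappa-\tilde\kappa|>\gamma$, then

$$|\lambda_P-\tilde\lambda_P|\ge e^{-CL^{d-1}}.\tag{8}$$

For a short sweep through a two-phase point of a model in the Pirogov–Sinai class [12], we prove that

$$|\lambda_P-\lambda_W|\le e^{-cL}\ \text{ for each }u,\qquad |\lambda_P-\lambda_c|\le e^{-cL}\ \text{ for }u=w_2.\tag{9}$$

Here the $w_j$ are proportional to the degeneracies of the phases. Standard LBC is thus exponentially accurate in this class when the degeneracies are equal. When they are not, a known cost ratio restores that accuracy. For the low-temperature Blume–Capel crystal-field sweep, with $q=\sum_{\bf r}S_{\bf r}^2$, the right choice is $u=2/3$.

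For $u=1/2$, both $N(\lambda_P-\lambda_c)$ and $N(\lambda_F-\lambda_c)$ tend to $a^{-1}\ln(w_1/w_2)$. This proves the leading-order agreement of the kind seen in Ref. [7]. Equations (7) and (9) show that the agreement cannot extend to order $N^{-2}$ on two grids with different $\kappa$.

*An exponential separation.—* When $w_1=w_2$ the common leading term vanishes, and the two peaks can obey different laws. Take model (4) with any $K>K_c$, and any fixed temperature sweep with $T_c$ in its interior. On the grids uniform in $\beta$, $\ln T$, and $T$ ($n=0,1,2$),

$$\beta_F^{(n)}-\beta_c=\frac1{D^2m^2L^4}\left[\frac{3J\coth2K}{\sinh^42K-1}+nT_c+o(1)\right],\tag{10}$$

whereas

$$|\beta_P^{(n)}-\beta_c|\le e^{-cL},\qquad |\beta_P^{(n)}-\beta_P^{(n')}|\ge e^{-CL}\quad(n\ne n').\tag{11}$$

The amplitude in Eq. (10) is positive for all couplings and all three grids, so no tuning is involved. At $D=J/2$, for example, $J(\beta_F^{(n)}-\beta_c)L^4$ tends to about $1.22$, $7.12$, and $13.01$. The confusion shift is smaller than every power of $1/L$. On at least two of the three grids it is $e^{-\Theta(L)}$.

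*The interface tension.—* In a field sweep the exponential rate can be identified. Take the square-lattice Ising model at $K>K_c$ with $L$ even, let $q=M$ be the magnetization, and let $\lambda$ be the reduced field. On every grid,

$$\lambda_F=-\frac{\kappa+o(1)}{m^2L^4},\qquad |\lambda_P|\asymp\frac{\mathbb P_c(M=0)}{L^2}.\tag{12}$$

A grid uniform in the lattice-gas fugacity has $\kappa=2$. Shlosman [13] proved for large $K$ that $-L^{-1}\ln\mathbb P_c(M=0)\to2\tau$, where $\tau=2K+\ln\tanh K$ is the interface tension. For such $K$ the confusion shift is therefore $|\lambda_P|=e^{-[2\tau+o(1)]L}$.

*The balanced variant.—* Suppose that two phases coexist, and let $u_c$ be the fraction of the data sampled at $\lambda<\lambda_c$. Then

$$\lambda_{\rm bal}-\lambda_F=\frac1{aN}\left[\ln\frac{u_c}{1-u_c}+o(1)\right].\tag{13}$$

Reference [7] measures displacements in units of the Fisher width $\ell$, given by $\ell^2=-2/(\ln F_x)''$ at the maximum. In these units Eq. (13) tends to $\frac12\ln[u_c/(1-u_c)]$, which can take any real value as the ends of the sweep are moved.

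The balanced peak therefore need not follow the Fisher maximum or share its scaling. In model (4) with $u_c\neq1/2$, the same data give shifts of order $L^{-2}$ for balanced LBC, $L^{-4}$ for the Fisher maximum, and at most $e^{-cL}$ for standard LBC.

*Separation in the other direction.—* Fix the square-lattice Blume–Capel model on its first-order line at sufficiently low temperature. Three phases coexist there, with magnetizations $-m_0$, $0$, and $m_0$. Sweep the reduced magnetic field $\lambda$ uniformly over a short interval around zero. Then

$$\lambda_F=0,\qquad |\lambda_P|=\frac{\ln\phi+o(1)}{m_0N},\qquad \frac{|\lambda_P-\lambda_F|}\ell\to\frac{\ln\phi}{\sqrt2}\simeq0.340,\tag{14}$$

where $\phi=(1+\sqrt5)/2$.

A threshold cannot divide three equal weights in half, so the peak moves until one outer phase balances the other two. This sweep can be chosen reflection symmetric about its Fisher maximum. The symmetry argument of Ref. [7] thus does need the extra hypothesis, made in its supplement, that the symmetry point minimizes the error.

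*Conclusions.—* At two-phase coexistence, learning by confusion weighs phases. It agrees with the Fisher maximum at order $L^{-d}$. In the models above its dependence on the grid is exponentially small, and so is its bias when the phases are equally degenerate. The weight of phase-separated configurations prevents any improvement of this order. Balancing the classes generally loses the exponential accuracy.

These results concern the Bayes-optimal classifier with continuous sampling and unlimited equilibrium data. They do not address statistical error or continuous transitions.

---

## Supplemental Material

Sections 1–3 prove the general statements: (1) the leading positions of the peaks, (2) the equal-weight estimate, and (3) the lower bound. The remaining sections treat (4) the Pirogov–Sinai class, (5) the spin-1 and Ising models, and (6) the triple point.

### 1. The coexistence window

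Put $s=N(\lambda-\lambda_c)$ and $Z_N(s)=\langle e^{sy}\rangle_c$, so that

$$p(q|\lambda)=p(q|\lambda_c)\,e^{sy}/Z_N(s).$$

Since $y$ is bounded, $Z_N$ converges locally uniformly, with all derivatives, to $Z(s)=\sum_jw_je^{a_js}$. For each $\eta>0$, the mass near the two extreme atoms gives

$$Z_N(s)\ge c_\eta e^{(a_1+\eta)s}\quad(s\le0),\qquad Z_N(s)\ge c_\eta e^{(a_k-\eta)s}\quad(s\ge0).\tag{SM.1}$$

*All peaks have bounded $s$.—* Let $\lambda_N$ lie in the sweep with $|s_N|\to\infty$. We claim that $\psi''(\lambda_N)=o(N^2)$.

Pass to a subsequence with $\lambda_N\to\lambda$. The convex functions $\psi/N$ converge locally uniformly, so Chernoff's bound concentrates $y$ on $[\varphi'(\lambda^-),\varphi'(\lambda^+)]$. This is a single point unless $\lambda=\lambda_c$. If $\lambda=\lambda_c$ and $s_N\to+\infty$, Eq. (SM.1) gives
$$\mathbb P_{\lambda_N}(y<a_k-2\eta)\le e^{-\eta s_N}/c_\eta ,$$
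so $y$ concentrates at $a_k$. The case $s_N\to-\infty$ is symmetric. In each case $\operatorname{Var}y\to0$, which is the claim. Since $\psi''(\lambda_c)\asymp N^2$, it follows that $s_F$ is bounded.

Next, $\sum_q|\partial_\lambda p(q|\lambda)|\le\sqrt{\psi''}$. For fixed $R$, the distributions with $|\lambda-\lambda_N|\le R/N$ are therefore within $o(1)$ of one another in total variation. At $\lambda'=\lambda_N$, each of $A/|A|$ and $B/|B|$ gives these parameters weight at least $cR/N$, with $c$ independent of $R$. Hence $NE_{\rm bal}(\lambda_N)\to\infty$.

On $I$ the masses $|A|$ and $|B|$ are bounded below, so $NE_u(\lambda_N)\to\infty$ there too. Both errors are $O(1/N)$ at bounded $s$, as shown next. Thus $s_P$ and $s_{\rm bal}$ are bounded.

*The limiting error.—* Let $\rho_N(v)=\rho(\lambda_c+v/N)/\rho(\lambda_c)$ on the sweep and zero outside it. Define

$$\mathcal A_N(y,s)=\int_{-\infty}^s\frac{e^{vy}\rho_N(v)}{Z_N(v)}\,dv,\qquad \mathcal B_N(y,s)=\int_s^\infty\frac{e^{vy}\rho_N(v)}{Z_N(v)}\,dv.\tag{SM.2}$$

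Then
$$NE_u/\rho(\lambda_c)=\big\langle\min[(1-u)\mathcal A_N,\,u\mathcal B_N]\big\rangle_c .$$

Take $s$ bounded. By Eq. (SM.1), the first integrand is at most $Ce^{-\eta|v|}$ when $y\ge a_1+2\eta$. The second obeys the same bound when $y\le a_k-2\eta$. The minimum is therefore uniformly bounded.

Let $(y_N,s_N)\to(y,s)$. Dominated convergence applies to $\mathcal A_N$ if $y>a_1$, and to $\mathcal B_N$ if $y<a_k$. Fatou's lemma gives $\mathcal A_N\to\infty$ if $y=a_1$, and $\mathcal B_N\to\infty$ if $y=a_k$. Since $\mathcal B_N/\mathcal A_N$ increases with $y$, the limiting rule cuts between two consecutive atoms. Locally uniformly in $s$ and $u$,

$$\frac{NE_u}{\rho(\lambda_c)}\to\min_{1\le j<k}e_j(s),\qquad e_j(s)=(1-u)\int_{-\infty}^sG_j+u\int_s^\infty(1-G_j),\tag{SM.3}$$

where $G_j(s)=\sum_{i>j}w_ie^{a_is}/Z(s)$. As $e_j'=G_j-u$, every limit point of $s_P$ solves $G_j(s)=u$ for some $j$.

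*Two phases.—* Now $G\equiv G_1=[1+e^{-a(s-s_0)}]^{-1}$, with $s_0=a^{-1}\ln(w_1/w_2)$. Thus

$$s_P\to s_0+\frac1a\ln\frac u{1-u}.\tag{SM.4}$$

Also $\psi''/N^2\to a^2G(1-G)$, so $s_F\to s_0$. Stationarity of $F_x$, and differentiation of this limit, give

$$(\ln\psi'')'(\lambda_F)=2\kappa+o(1),\qquad (\ln\psi'')''=-N^2\big[a^2/2+o(1)\big]\ \text{ when }s\to s_0.\tag{SM.5}$$

The mean value theorem yields Eq. (7). The width, measured in $\lambda$, is $\ell=[2+o(1)]/(aN)$.

Finally,
$$E_{\rm bal}=\frac{E_u}{2u(1-u)(|A|+|B|)}\qquad\text{with}\qquad u=\frac{|A|}{|A|+|B|}.$$
This $u$ tends to $u_c$ at bounded $s$. Hence Eq. (SM.4) holds for $s_{\rm bal}$ with $u=u_c$, which proves Eq. (13).

### 2. Why the confusion peak sits at the equal-weight point

Let $k=2$. For real $t$, and $s=N(\lambda'-\lambda_c)$, define

$$h(t,\lambda')=\ln\frac{u\,\mathcal B_N(t/N,s)}{(1-u)\,\mathcal A_N(t/N,s)}.$$

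The derivative $N\partial_th$ is the difference between the means of $v$ under the two integrands in Eq. (SM.2). It is positive, and so is its limit for $t/N$ inside $(a_1,a_2)$.

At $\lambda'=\lambda_P$, the limit of $h$ increases from $-\infty$ to $+\infty$ as $t/N$ crosses $(a_1,a_2)$. The zero $t_P$ of $h(\cdot,\lambda_P)$ therefore satisfies $t_P/N\to y_*\in(a_1,a_2)$, and $y_*$ is the same for every grid. Choose a closed interval $V\subset(a_1,a_2)$ with $y_*$ and $\bar a$ in its interior. Uniformly for $t/N\in V$ and bounded $s$,

$$\partial_th\asymp1/N,\qquad|\partial_{\lambda'}h|\le CN,\tag{SM.6}$$

$$\partial_\lambda\mathbb P_\lambda(q>t)=N\operatorname{Cov}_\lambda(y,\mathbf 1_{q>t})=N[aG(1-G)+o(1)]\asymp N.\tag{SM.7}$$

At $\lambda_P$ the Bayes rule assigns $q>t_P$ to class $B$. Freeze this rule and vary $\lambda'$. Its error is at least $E_u(\lambda')$, with equality at $\lambda_P$, so it too has a local minimum at $\lambda_P$. Its derivative is $\rho(\lambda')[\mathbb P_{\lambda'}(q>t_P)-u]$. Hence

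$$\mathbb P_{\lambda_P}(q>t_P)=u.\tag{SM.8}$$

For $u=1/2$ this is the balance condition of Ref. [7]. The frozen-rule argument shows that it also holds for discrete $q$.

Suppose now that $\mathbb P_{\lambda_1}(q>t_1)=\mathbb P_{\lambda_2}(q>t_2)$, where $t_1\le t_2$ lie in $NV$ and both values of $s$ are bounded. Then
$$\mathbb P_{\lambda_2}(q>t_1)-\mathbb P_{\lambda_1}(q>t_1)=\mathbb P_{\lambda_2}(t_1<q\le t_2).$$
At bounded $s$ we have $p(q|\lambda)\asymp p(q|\lambda_c)$, so Eq. (SM.7) gives

$$|\lambda_1-\lambda_2|\asymp\frac1N\,\mathbb P_c(t_1<q\le t_2).\tag{SM.9}$$

The point $\lambda_W$ has bounded $s$, because $\mathbb P_\lambda(y>\bar a)$ increases with $\lambda$ and tends to $G(s)$. Applying Eq. (SM.9) to the thresholds $t_P$ and $N\bar a$ proves Eq. (6).

### 3. The lower bound

*The grid moves the threshold.—* On the sweep,
$$\tilde\rho_N(v)=\rho_N(v)\,e^{(\tilde\kappa-\kappa)v/N}\,[1+O(v^2/N^2)].$$
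The integrands in Eq. (SM.2) decay exponentially for $y\in V$. Consequently,

$$\tilde h(t,\lambda')=h(t+\tilde\kappa-\kappa,\lambda')+O(N^{-2}).\tag{SM.10}$$

If $|\lambda_P-\tilde\lambda_P|\ge N^{-3}$, there is nothing to prove. Otherwise, Eqs. (SM.6) and (SM.10) give

$$t_P-\tilde t_P=\tilde\kappa-\kappa+O(1/N).\tag{SM.11}$$

*The valley is populated.—* We show that, uniformly for $t/N\in V$,

$$\mathbb P_c(t<q\le t+\gamma)\ge e^{-CL^{d-1}}.\tag{SM.12}$$

The argument uses the canonical-path encoding familiar from mixing-time bounds [14].

Order the sites lexicographically. Given configurations $S$ and $S'$, let $S^i$ equal $S'$ on the first $i$ sites and $S$ elsewhere. Let $\bar S^i$ make the opposite choices. For each $i$, the map $(S,S')\mapsto(S^i,\bar S^i)$ is a bijection. Only $O(L^{d-1})$ interaction terms straddle the cut, so the map changes the product weight by at most a factor $e^{CL^{d-1}}$.

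If $q(S)\le t<q(S')$, the first $i$ with $q(S^i)>t$ has $q(S^i)\le t+\gamma$. Summing over such pairs gives

$$\mathbb P_c(q\le t)\,\mathbb P_c(q>t)\le Ne^{CL^{d-1}}\,\mathbb P_c(t<q\le t+\gamma).$$

The left side tends to $w_1w_2$, which proves Eq. (SM.12). Equations (SM.8), (SM.9), (SM.11), and (SM.12) together give Eq. (8).

### 4. Pirogov–Sinai models

Consider a model satisfying Assumption C of Ref. [12] in the variable $z=e^\lambda$, with a sufficiently large Peierls constant. Suppose exactly two phases are stable at $\lambda_c$, counting symmetry-related phases as one degenerate phase.

Theorems A and B of Ref. [12] state the following. The pressure $\varphi$ is the maximum of $C^2$ metastable pressures, whose slopes $a_j$ at $\lambda_c$ are distinct. For complex $|\lambda-\lambda_c|\le c/L$, the partition function is $\sum_j\nu_je^{N\varphi_j^{(L)}}$, with $\nu_j$ the degeneracies, up to an error $e^{-cL}$ times the larger modulus of the two terms. The $\varphi_j^{(L)}$ are analytic and have bounded second derivatives. They and their first derivatives are within $e^{-cL}$ of those of the metastable pressures.

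Since $L^2\le N$, Taylor's formula gives, for complex $|s|\le cL$,

$$Z_N(s)=\sum_{j=1}^2w_je^{a_js}g_j(s)+R(s),\qquad g_j(0)=1,\quad|g_j|\le C,\quad|R|\le e^{-cL+C|s|}.\tag{SM.13}$$

Here $g_j$ and $R$ are analytic, and $w_j=\nu_j/(\nu_1+\nu_2)$. In particular, two phases coexist in our sense on any short enough sweep.

To pass from $Z_N$ to probabilities, set $b=\lfloor\varepsilon L\rfloor$. For $i\le5b$, Cauchy's estimates on circles of radii $cL$ and $5b$ give
$$|g_j^{(i)}(0)|\le C(5\varepsilon/c)^i,\qquad |R^{(i)}(0)|\le e^{-cL+5Cb}.$$

Let $Q$ be a polynomial of degree at most $5b$, whose coefficients have absolute sum at most $C_1^b$. Suppose that $Q-Q(a_j)$ vanishes to order at least $2b$ at each $a_j$. We have $\langle Q(y)\rangle_c=Q(\partial_s)Z_N(0)$, and the $j$th term of Eq. (SM.13) contributes $w_jQ(a_j+\partial_s)g_j(0)$. Therefore

$$\Big|\langle Q(y)\rangle_c-\sum_jw_jQ(a_j)\Big|\le(C_2\varepsilon)^{2b}+C_2^b\,e^{-cL}\le e^{-c'L}.\tag{SM.14}$$

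The constant $C_2$ depends on $C_1$ but not on $\varepsilon$, and the last step holds for small $\varepsilon$.

Put $f=(y-a_1)(y-a_2)$ and take

$$Q_1=(C_0f)^{2b},\qquad Q_2(y)=\int_{a_1}^yf^{2b}\Big/\int_{a_1}^{a_2}f^{2b}.$$

The denominator is at least $c^b$, and $|f|$ is monotone between $y$ and the nearer atom. For a large $C_0$ independent of $\varepsilon$, we thus have $Q_1\ge1$ on $V$ and $|Q_2-\mathbf 1_{y>\bar a}|\le Q_1$ on the range of $y$. Equation (SM.14) now gives

$$\mathbb P_c(y\in V)\le e^{-c'L},\qquad \mathbb P_c(y>\bar a)=w_2+O(e^{-c'L}).$$

With Eqs. (6) and (SM.7), this proves Eq. (9).

### 5. The spin-1 and Ising models

*Ising estimates.—* Consider the zero-field Ising torus at $K>K_c$, with $X=\sum_{\langle{\bf rr'}\rangle}\sigma_{\bf r}\sigma_{\bf r'}$ and $M=\sum_{\bf r}\sigma_{\bf r}$. We need

$$\mathbb P\big(|M|<(m-\eta)N\big)\le e^{-c_\eta L}\quad\text{for each }\eta>0,\tag{SM.15}$$

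$$\operatorname{Var}X=O(N),\qquad\operatorname{Cov}(X,M^2)=N^2\big[\partial_K(m^2)+o(1)\big],\tag{SM.16}$$

with the variance bound locally uniform in $K$.

We use two published facts, each valid for all $K>K_c$.

(a) In the random-cluster representation on a box of radius $r$, with any boundary condition, a dual-open path joins the center to the boundary with probability at most $Ce^{-cr}$ [15]. By the monotone coupling, the boundary condition changes the law of a central edge by at most $Ce^{-cr}$. By monotonicity in $K$, these constants are locally uniform.

(b) In the infinite-volume plus state, the mean spin of a box of radius $r$ is below $m-\eta$ with probability at most $Ce^{-c_\eta r}$ [16].

We also use a topological fact. If two sites of the torus lie in different clusters, then some dual-open cycle either winds around the torus or encloses exactly one of the two clusters.

To prove Eq. (SM.15), note that by (a) no dual path travels a distance $L/100$, except with probability $e^{-cL}$. Every box of radius $\lfloor L/10\rfloor$ is then surrounded by an open circuit within radius $L/5$. By the topological fact these circuits lie in one cluster, so they carry a common spin.

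Conditioned on the outermost plus circuit within that radius, the spins in the box stochastically dominate the plus state. Apply (b), with a union bound over the $N$ boxes and the two signs. Since $M/N$ is the average of the box means, Eq. (SM.15) follows.

To prove Eq. (SM.16), fix sites ${\bf r},{\bf r}'$ and $r\le L/10$. Consider the event that the two sites are connected, or that both are connected to distance $r$. It depends only on edges within distance $r$ of them. By the topological fact and a union bound in (a), it differs from $\{{\bf r}\leftrightarrow{\bf r}'\}$ by probability at most $Ce^{-cr}$.

Given an edge $e$ with state $\omega_e$, choose $r$ to be one tenth of its distance from the two sites. The boundary estimate in (a) then gives

$$|\operatorname{Cov}(\mathbf 1_{{\bf r}\leftrightarrow{\bf r}'},\omega_e)|\le Ce^{-c\,{\rm dist}(e,\{{\bf r},{\bf r}'\})}.$$

Hence
$$\partial_K\langle\sigma_{\bf r}\sigma_{\bf r'}\rangle=\frac2{1-e^{-2K}}\sum_e\operatorname{Cov}(\mathbf 1_{{\bf r}\leftrightarrow{\bf r}'},\omega_e)$$
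is uniformly bounded. In particular, $\operatorname{Var}X=\partial_K\langle X\rangle=O(N)$.

Now let $L$ and $|{\bf r}-{\bf r}'|$ diverge. The same local approximation shows that $\langle\sigma_{\bf r}\sigma_{\bf r'}\rangle\to m^2$. It also shows that each covariance with $e$ at a fixed offset from ${\bf r}$ or ${\bf r}'$ converges, locally uniformly in $K$. By the summable bound the derivative converges locally uniformly, and its limit must be $\partial_K(m^2)$. Averaging over pairs of sites proves Eq. (SM.16), since $\operatorname{Cov}(X,M^2)=\partial_K\langle M^2\rangle$.

*Coexistence in model (4).—* Here $q=JX-DM$. Summing over the signs of the $S_{\bf r}$ leaves an Ising model with coupling $\beta J$ and field $\frac12\ln2-\beta D$. The field vanishes at $\beta_c$.

The Ising pressure is jointly differentiable in coupling and field when the field is nonzero. At zero field its subdifferential is $\{x_0\}\times[-m,m]$, where $x_0$ is its derivative in $K$ [11,17]. Hence $\varphi$ is differentiable away from $\beta_c$, and its one-sided derivatives there are $Jx_0\mp Dm$.

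Chernoff's bound gives $|X/N-x_0|\le\eta$ and $|M|/N\le m+\eta$, except with probability $e^{-cN}$. Combining this with Eq. (SM.15) and spin-flip symmetry, two phases coexist with $a=2Dm$ and $w_1=w_2=1/2$. Moreover,

$$\mathbb P_c(y\in V)\le e^{-cL},\qquad\mathbb P_c(y>\bar a)=\tfrac12+O(e^{-cL}).\tag{SM.17}$$

Equations (6) and (SM.7) give the upper bound in Eq. (11).

*The Fisher shift.—* Terms odd in $M$ average to zero at $\beta_c$, so

$$\psi'''(\beta_c)=J^3\big\langle(X-\langle X\rangle)^3\big\rangle+3JD^2\operatorname{Cov}(X,M^2).$$

The variance bound holds in a neighborhood of $K$, so $\langle e^{\pm(X-\langle X\rangle)/\sqrt N}\rangle\le C$. The first term is therefore $O(N^{3/2})$. Since $\psi''(\beta_c)=N^2[D^2m^2+o(1)]$,

$$(\ln\psi'')'(\beta_c)\to6J\,\frac{\partial_Km}m=\frac{6J\coth2K}{\sinh^42K-1}.$$

Equation (SM.5), with $s_0=0$, $a=2Dm$, and $\kappa=-nT_c$, now gives Eq. (10).

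*The three confusion peaks differ.—* Distinct grids have $|\kappa-\tilde\kappa|\ge T_c>2D$. By Sec. 3 it suffices to prove Eq. (SM.12) with $2D$ in place of $\gamma$.

Mark $\lfloor\gamma/2D\rfloor+1$ well-separated sites. Let $\mathcal G$ be an event that fixes the spins at these sites and their neighbors, so that each marked site has $\sigma=+1$ and exactly two neighbors with $\sigma=+1$. Changing boundedly many spins costs a bounded factor in probability and changes $q$ by $O(1)$. Thus $\mathcal G\cap\{q\le t-\gamma\}$ and $\mathcal G\cap\{q>t-\gamma\}$ both have probability bounded below.

The interpolation of Sec. 3 preserves $\mathcal G$, so
$$\mathbb P_c(\mathcal G,\ t-\gamma<q\le t)\ge e^{-CL}.$$
Setting a marked spin to $S=0$ raises $q$ by exactly $2D$. Doing so one site at a time reaches $(t,t+2D]$. This map has boundedly many preimages and bounded cost, which completes the proof of Eq. (11).

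*The Ising field sweep.—* With $q=M$, the same argument gives coexistence with $a=2m$, and Eq. (SM.17). Hence $\lambda_P=O(e^{-cL})$. Since $\psi'''(0)=0$, Eq. (SM.5) gives the first part of Eq. (12).

Let $h_0$ be the function $h$ for a uniform grid on a symmetric sweep. Spin-flip symmetry gives $h_0(0,0)=0$. Moving the ends of the sweep changes the integrals (SM.2) by $O(e^{-cN})$ for $y\in V$. Equation (SM.10) therefore gives
$$h(t,\lambda')=h_0(t+\kappa,\lambda')+O(N^{-2}),$$
and Eq. (SM.6) yields $t_P=-\kappa+o(1)$.

By Eqs. (SM.7) and (SM.8), $N|\lambda_P|\asymp|\mathbb P_c(M>t_P)-\frac12|$. By symmetry this last quantity lies between $\frac12\mathbb P_c(M=0)$ and $\mathbb P_c(|M|\le|\kappa|+1)$.

For $j\ge0$, a configuration with $M=j+2$ has at least $N/2$ plus spins that can be flipped. Each flip has bounded cost, and each resulting configuration arises at most $N$ times. Thus $\mathbb P_c(M=j+2)\le C\,\mathbb P_c(M=j)$. The two bounds are therefore comparable, which proves Eq. (12).

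### 6. The triple point

For the low-temperature Blume–Capel model, the theorem of Borgs and Kotecký [2] writes the torus partition function near the first-order line as
$$[1+O(e^{-cL})]\sum_{j=1}^3e^{N\varphi_j(\lambda)}.$$
The $\varphi_j$ are continuously differentiable. On that line they are equal at $\lambda=0$ and have distinct slopes there, which by spin-flip symmetry are $-m_0$, $0$, and $m_0$. On a short sweep, three phases therefore coexist with weights $1/3$.

With $v=m_0s$,

$$\frac{\psi''}{N^2}\to m_0^2\,\frac{4+2\cosh v}{(1+2\cosh v)^2}.$$

The limit decreases strictly with $|v|$, and its logarithm has second derivative $-1$ at $v=0$. The function $\psi''$ is even, and the convergence includes derivatives. Hence $\lambda_F=0$ for large $L$, and $\ell=[\sqrt2+o(1)]/(m_0N)$.

By Eq. (SM.3), every limit point of $m_0s_P$ solves $G_1=1/2$ or $G_2=1/2$. These equations read $e^{-v}=1+e^{v}$ and $e^{v}=1+e^{-v}$. Their solutions are $v=\mp\ln\phi$, which proves Eq. (14).
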